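# A One-Inequality Convergence Proof for Iteratively Reweighted Logarithmic Schatten-$p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteratively reweighted Schatten-$p$ minimization (IRSpM) algorithm of Lu, Huang, Liu, Xie, Jiang and Zou solves a least squares problem with a logarithmic Schatten-$p$ penalty, $0<p\le1$. They proved that, for a proximal parameter $\mu>1$ and exact scalar thresholding, its iterates are bounded, successive differences vanish, and every accumulation point is stationary. We derive all three assertions, under the same assumptions, from one descent inequality. The inequality comes from comparing the next iterate with $(I+E)X$, where $X$ is the current iterate and $E$ is a suitable matrix. The proof uses no optimality equation for the subproblem, no rank identification and no limits of singular vectors. It also gives an $O(K^{-1/2})$ bound on the smallest scaled residual among the first $K$ iterates. The same inequality covers the tensor algorithm, and the patch-based deblurring algorithm with fixed patch groups and exact minimization in its two image variables.

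**Keywords:** low-rank measure, iteratively reweighted minimization, scaled stationarity, convergence analysis.

## 1 Introduction

Non-convex functions of singular values are widely used as low-rank priors in image restoration. To remove blur and Poisson noise from 3D images, Lu et al. [1] introduced the logarithmic Schatten-$p$ (log-$S_p$) measure and the IRSpM algorithm for minimizing it. Their main convergence result is [1, Theorem 3.11], which underlies their analysis of the tensor and patch-based algorithms.

Reweighted methods of this kind have been studied extensively. Lu, Tang, Yan and Lin [2] reweighted the nuclear norm. Xie et al. [3] solved the weighted Schatten-$p$ subproblem by generalized soft-thresholding (GST) [4]. Lu, Zhang and Lu [5] introduced the notion of stationarity adapted in [1], and proved convergence through an explicit solution of the subproblem. Wang, Wang and Yang [6] developed an analysis based on rank identification.

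The proof in [1] has two parts. The first compares $X^{k+1}$ with $X^k$ in the subproblem and obtains descent. The second, much longer, establishes stationarity. It fixes the rank of an accumulation point, writes the GST equation for the singular values that stay positive, truncates two singular value decompositions (SVDs), eliminates the remainders, and extracts convergent singular vectors. These steps are needed there because the stationarity equation involves singular vectors and, for $p<1$, blows up when a singular value tends to zero.

We remove the second part by using a better competitor in the first. Along $E\mapsto(I+E)X$ the rank cannot increase, and the reweighted penalty has a quadratic upper bound whose curvature is $p$, however small the singular values of $X$ are. The linear term of the resulting bound on the subproblem is a continuous function of $X$ whose zeros are stationary points. Descent forces this function to zero.

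The ingredients have precedents. Scaled stationarity for vector $\ell_p$ problems appears in Chen, Xu and Ye [7], and Bian, Chen and Ye [8] used scaled steps to obtain complexity bounds. Our argument is a matrix counterpart of that idea, with the scaled step serving only as a competitor. Perturbations $(I+E)X$ define the relative gradient of Cardoso and Laheld [9]. Quadratic upper bounds for spectral penalties are the basis of iteratively reweighted least squares [10, 11] (see [12] for a recent account), and Lefkimmiatis and Koshelev [13] derived one for weighted Schatten-$p$ penalties from a trace inequality.

The contributions of this paper are the following.

- We give a short proof of [1, Theorem 3.11] at full strength, for real or complex matrices. Beyond elementary linear algebra and calculus, it uses only von Neumann's trace inequality. No result of [1] or [3] is assumed.
- The same proof bounds a scaled residual at the rate $O(K^{-1/2})$ for the best of $K$ iterates.
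- We deduce the tensor theorem [1, Theorem 3.13]. We also treat the patch-based algorithm with any fixed number of inner steps, assuming fixed patch groups and exact updates of the image variables.

Section 2 fixes the notation. Section 3 contains the algorithm, the main proof and the tensor case. Section 4 treats the patch-based algorithm, and section 5 concludes.

## 2 Logarithmic Schatten-$p$ Low-rank Measure

### 2.1 Preliminaries on matrices

Matrices are real or complex, and $A^{\mathsf H}$ is the conjugate transpose. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^{\mathsf H}B)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. An $m\times n$ matrix $A$ has singular values $\sigma_1(A)\ge\dots\ge\sigma_l(A)$, where $l=\min\{m,n\}$.

**Theorem 2.1** (von Neumann; see [14]). *For $m\times n$ matrices $A$ and $B$, we have $\langle A,B\rangle\le\sum_j\sigma_j(A)\sigma_j(B)$.*

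We use two standard consequences. Expanding the square gives

$$\|A-B\|_F^2\ge\sum_j\big(\sigma_j(A)-\sigma_j(B)\big)^2.\tag{1}$$

If $C$ is positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, and $c_1\le\dots\le c_r$, then

$$\sum_j c_j\lambda_j\le\sum_j c_jC_{jj}.\tag{2}$$

To see this, apply Theorem 2.1 to $C$ and $\operatorname{Diag}(c_r-c_1,\dots,c_r-c_r)$, and use $\sum_j\lambda_j=\sum_jC_{jj}$.

### 2.2 The matrix and tensor measures

Fix $0<p\le1$ and $\varepsilon>0$. For a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\overline X^{(s)}$ be the $s$-th frontal slice of its discrete Fourier transform along the third dimension. Parseval's identity reads $\|\mathcal X\|_F^2=\frac1{n_3}\sum_s\|\overline X^{(s)}\|_F^2$.

**Definition 2.2** [1]. *The log-$S_p$ measures of a matrix $X$ and a tensor $\mathcal X$ are*

$$\mathcal M(X)=\sum_{j=1}^l\log\big(\sigma_j^p(X)+\varepsilon\big),\qquad \mathcal M(\mathcal X)=\frac1{n_3}\sum_{s=1}^{n_3}\mathcal M\big(\overline X^{(s)}\big).$$

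## 3 The IRSpM Algorithm and Its Convergence

Given an $m\times n$ matrix $Y$ and $\tau>0$, the log-$S_p$ minimization problem is

$$\min_X\ \Psi(X):=\frac12\|X-Y\|_F^2+\tau\mathcal M(X).\tag{3}$$

### 3.1 The algorithm

For $s\ge0$ and $a>0$, let $T(s,a)$ be a fixed choice of global minimizer of $\frac12(t-s)^2+at^p$ over $t\ge0$. The GST operator, taken to be exact as in the analysis of [1], is such a choice.

**Algorithm 1** (IRSpM, [1, Algorithm 2]). Choose any $X^0$ and $\mu>1$, and set $w_j^0=(\sigma_j^p(X^0)+\varepsilon)^{-1}$. For $k=0,1,\dots$:

1. Compute an SVD $Z^k:=X^k-\frac1\mu(X^k-Y)=U\operatorname{Diag}(s_1,\dots,s_l)V^{\mathsf H}$ with $s_1\ge\dots\ge s_l$.
2. Set $\gamma_j=T(s_j,\tau w_j^k/\mu)$ and $w_j^{k+1}=(\gamma_j^p+\varepsilon)^{-1}$ for each $j$.
3. Set $X^{k+1}=U\operatorname{Diag}(\gamma)V^{\mathsf H}$.

The algorithm is designed to minimize a surrogate of $\Psi$. With $w_j(X)=(\sigma_j^p(X)+\varepsilon)^{-1}$, which is nondecreasing in $j$, put

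$$Q_X(B)=\langle X-Y,B-X\rangle+\frac\mu2\|B-X\|_F^2+\tau\sum_{j=1}^lw_j(X)\big(\sigma_j^p(B)-\sigma_j^p(X)\big).$$

The next lemma is known [3]. We prove it for completeness, using an exchange argument like the one in [15].

**Lemma 3.1.** *For every $k$, we have $w_j^k=w_j(X^k)$, and $X^{k+1}$ minimizes $Q_{X^k}$.*

*Proof.* Assume inductively that $w_j^k=w_j(X^k)$. Put $a_j=\tau w_j^k/\mu$ and $f_j(t)=\frac12(t-s_j)^2+at^p$ with $a=a_j$. For $i<j$, adding $f_i(\gamma_i)\le f_i(\gamma_j)$ and $f_j(\gamma_j)\le f_j(\gamma_i)$ gives

$$(s_i-s_j)(\gamma_j-\gamma_i)+(a_j-a_i)(\gamma_j^p-\gamma_i^p)\le0.$$

If $\gamma_j>\gamma_i$, this forces $(s_i,a_i)=(s_j,a_j)$ and hence $\gamma_i=\gamma_j$, a contradiction. So $\gamma_j=\sigma_j(X^{k+1})$ and $w_j^{k+1}=w_j(X^{k+1})$.

Up to an additive constant, $Q_{X^k}(B)/\mu$ is the left side of

$$\frac12\|B-Z^k\|_F^2+\sum_ja_j\sigma_j^p(B)\ge\sum_jf_j(\sigma_j(B))\ge\sum_jf_j(\gamma_j),$$

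where the first inequality is (1). Both inequalities are equalities at $B=X^{k+1}$. □

This minimizing property is all that we use about the algorithm.

### 3.2 Convergence analysis of the IRSpM algorithm

A *reduced SVD* of a matrix $X$ of rank $r$ is a factorization $X=U\Sigma V^{\mathsf H}$ with $U^{\mathsf H}U=V^{\mathsf H}V=I_r$ and $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_r)$, where $\sigma_j=\sigma_j(X)$. The columns of $U$ are denoted by $u_j$.

**Definition 3.2** [1, Definition 3.8]. *A matrix $X$ is a stationary point of (3) if some reduced SVD of $X$ satisfies*

$$U^{\mathsf H}(X-Y)V+\tau p\operatorname{Diag}(d)=0,\qquad d_j=\frac{\sigma_j^{p-1}}{\sigma_j^p+\varepsilon}\quad(j\le r).\tag{4}$$

*For $X=0$ the condition is vacuous.*

We measure stationarity by the *scaled residual*

$$G(X)=(X-Y)X^{\mathsf H}+\tau p\,\Theta(X),\qquad\Theta(X)=\sum_{j=1}^r\frac{\sigma_j^p}{\sigma_j^p+\varepsilon}\,u_ju_j^{\mathsf H}.$$

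**Lemma 3.3.** *The residual $G$ is jointly continuous in $X$ and $Y$. If $G(X)=0$, then (4) holds for every reduced SVD of $X$.*

*Proof.* We have $\Theta(X)=\theta(XX^{\mathsf H})$, where $\theta(t)=t^{p/2}/(t^{p/2}+\varepsilon)$. On bounded intervals of $[0,\infty)$, the continuous function $\theta$ is a uniform limit of polynomials, so $\Theta$ is continuous. The left side of (4) equals $U^{\mathsf H}G(X)U\Sigma^{-1}$. □

The following inequality is the core of the proof.

**Proposition 3.4.** *If $X^+$ minimizes $Q_X$, then*

$$\Psi(X)-\Psi(X^+)\ge\frac{\mu-1}2\|X^+-X\|_F^2+\frac{\|G(X)\|_F^2}{2L(X)},\qquad L(X):=\mu\|X\|_2^2+\tau p.\tag{5}$$

*Proof.* Expanding the square and using the concavity of the logarithm, we get for every $B$

$$\Psi(B)-\Psi(X)+\frac{\mu-1}2\|B-X\|_F^2\le Q_X(B).\tag{6}$$

It therefore suffices to find one matrix $B$ with $Q_X(B)\le-\|G(X)\|_F^2/(2L(X))$.

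Let $X=U\Sigma V^{\mathsf H}$ be a reduced SVD, and take $B=(I+E)X$ with $E$ of size $m\times m$. Since $B=BVV^{\mathsf H}$, we have $\sigma_j(B)=0$ for $j>r$, and the $r\times r$ matrix $C=(BV)^{\mathsf H}(BV)$ has eigenvalues $\sigma_1^2(B),\dots,\sigma_r^2(B)$. Its diagonal entries are $C_{jj}=\sigma_j^2\|u_j+Eu_j\|^2$.

Write $w_j=w_j(X)$. The numbers $c_j=w_j\sigma_j^{p-2}$, $j\le r$, are nondecreasing. Using in turn the concavity of $t^{p/2}$, inequality (2), and $w_j\sigma_j^p\le1$, we obtain

$$\begin{aligned}
\sum_{j=1}^lw_j\big(\sigma_j^p(B)-\sigma_j^p\big)
&\le\frac p2\sum_{j=1}^rc_j\big(\sigma_j^2(B)-\sigma_j^2\big)\\
&\le\frac p2\sum_{j=1}^rw_j\sigma_j^p\big(\|u_j+Eu_j\|^2-1\big)\\
&\le p\langle\Theta(X),E\rangle+\frac p2\|E\|_F^2.
\end{aligned}$$

Also $\langle X-Y,EX\rangle=\langle(X-Y)X^{\mathsf H},E\rangle$ and $\|EX\|_F\le\|X\|_2\|E\|_F$. Hence

$$Q_X\big((I+E)X\big)\le\langle G(X),E\rangle+\frac{L(X)}2\|E\|_F^2.\tag{7}$$

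Now choose $E=-G(X)/L(X)$. □

The main theorem follows by summation.

**Theorem 3.5** ([1, Theorem 3.11]). *Let $\{X^k\}$ be generated by Algorithm 1 with $\mu>1$. Then:*

*(i) The sequence $\{X^k\}$ is bounded.*

*(ii) $\|X^{k+1}-X^k\|_F\to0$.*

*(iii) Every accumulation point of $\{X^k\}$ is a stationary point of (3).*

*Proof.* Put $D=\Psi(X^0)-\tau l\log\varepsilon$. By Lemma 3.1, inequality (5) applies at every step, so $\Psi(X^k)$ is nonincreasing. Since $\mathcal M\ge l\log\varepsilon$, it follows that $\frac12\|X^k-Y\|_F^2\le D$. This proves (i), and gives $L(X^k)\le\Lambda:=\mu(\|Y\|_2+\sqrt{2D})^2+\tau p$. Summing (5) yields

$$\sum_{k=0}^\infty\Big(\frac{\mu-1}2\|X^{k+1}-X^k\|_F^2+\frac{\|G(X^k)\|_F^2}{2\Lambda}\Big)\le D.\tag{8}$$

Thus (ii) holds and $G(X^k)\to0$. Lemma 3.3 now gives (iii). □

**Remark 3.6.** Three further facts follow with no extra work.

(a) By (8), $\min_{0\le k<K}\|G(X^k)\|_F\le\sqrt{2\Lambda D/K}$ for every $K\ge1$.

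(b) The proof allows $X^{k+1}$ to be any minimizer of $Q_{X^k}$. Assertions (i) and (iii) also hold for $\mu=1$.

(c) If $X$ is a local minimizer of $\Psi$, then (6) and (7) with $E=-tG(X)$ and small $t>0$ give $G(X)=0$. This recovers [1, Theorem 3.9] without subdifferential calculus for singular values.

### 3.3 The tensor IRSpM algorithm and its convergence analysis

The tensor problem is

$$\min_{\mathcal X}\ \Phi(\mathcal X):=\frac12\|\mathcal X-\mathcal Y\|_F^2+\tau\mathcal M(\mathcal X).\tag{9}$$

By Parseval's identity, $\Phi(\mathcal X)=\frac1{n_3}\sum_s\Psi_s(\overline X^{(s)})$, where $\Psi_s$ is the objective (3) with data $\overline Y^{(s)}$. The t-IRSpM algorithm [1, Algorithm 3] runs Algorithm 1 on each Fourier slice. To keep the iterates real, one uses conjugate SVDs for conjugate slices and real SVDs for self-conjugate ones. A tensor is *stationary* for (9) if each Fourier slice is stationary for its $\Psi_s$.

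**Theorem 3.7** ([1, Theorem 3.13]). *Let $\{\mathcal X_k\}$ be generated by t-IRSpM with $\mu>1$. Then*

$$\Phi(\mathcal X_k)-\Phi(\mathcal X_{k+1})\ge\frac{\mu-1}2\|\mathcal X_{k+1}-\mathcal X_k\|_F^2.$$

*The sequence is bounded, $\|\mathcal X_{k+1}-\mathcal X_k\|_F\to0$, and every accumulation point is stationary for (9).*

*Proof.* Average (5) over the slices, and apply Theorem 3.5 to each slice. Both results were proved for complex matrices. □

## 4 Patch-based Approach for 3D Poissonian Image Deblurring

Inequality (5) concerns a single step, so it still applies when the data change between steps. This is the situation in the deblurring algorithm of [1].

### 4.1 The model and the algorithm

Let $y\ge0$ be the observed image and $H$ the blur matrix. Let $\mathcal R_1,\dots,\mathcal R_J$ be fixed operators that extract groups of patches as tensors. We assume that they cover every voxel, so that the diagonal matrix $W=\sum_i\mathcal R_i^T\mathcal R_i$ is positive definite. For $\tau,\alpha,\eta_i>0$ and $h\ge0$, the objective of [1, (22)] is

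$$F(x,h,\{\mathcal L_i\})=\tau\langle h-y\log h,\mathbf 1\rangle_W+\frac\alpha2\|h-Hx\|_W^2+\sum_{i=1}^J\Big[\frac12\|\mathcal L_i-\mathcal R_ix\|_F^2+\eta_i\mathcal M(\mathcal L_i)\Big],$$

with the convention $0\log0=0$. Fix $\beta>0$, $\mu>1$ and an integer $q\ge1$. One iteration has three steps.

- **Update of $\mathcal L_i$.** Starting from $\mathcal L_i^{k,0}=\mathcal L_i^k$, take $q$ steps of t-IRSpM with data $\mathcal R_ix^k$ and parameter $\eta_i$. Call the iterates $\mathcal L_i^{k,t}$, and set $\mathcal L_i^{k+1}=\mathcal L_i^{k,q}$.
- **Update of $h$.** Minimize $F$ in $h$. This gives $h^{k+1}=P(Hx^k)$, where, entrywise,
$$P(z)=\tfrac12\big(z-\tfrac\tau\alpha\big)+\sqrt{\tfrac14\big(z-\tfrac\tau\alpha\big)^2+\tfrac{\tau y}\alpha}.$$
- **Update of $x$.** Minimize $F+\frac\beta2\|x-x^k\|_W^2$ in $x$. Thus $x^{k+1}$ solves
$$\alpha H^TW(Hx^{k+1}-h^{k+1})+Wx^{k+1}-\sum_i\mathcal R_i^T\mathcal L_i^{k+1}+\beta W(x^{k+1}-x^k)=0.\tag{10}$$

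The explicit formula [1, (25)] solves (10) when $WH=HW$. For other $W$, our result concerns the exact minimizer and not that formula.

### 4.2 Convergence analysis of the patch-based algorithm

**Definition 4.1.** *A point $(x,h,\{\mathcal L_i\})$ is stationary for $F$ if*

$$h=P(Hx),\qquad\alpha H^TW(Hx-h)+Wx-\sum_i\mathcal R_i^T\mathcal L_i=0,$$

*and each $\mathcal L_i$ is stationary for (9) with data $\mathcal R_ix$ and parameter $\eta_i$.*

When $y>0$ and $WH=HW$, this is [1, Definition 4.2], with the parameter in its last condition read as $\eta_i$. The next statement corresponds to [1, Proposition 4.3].

**Proposition 4.2.** *Under the assumptions of subsection 4.1, the sequence $(x^k,h^k,\{\mathcal L_i^k\})$ is bounded, its successive differences tend to zero, and every accumulation point is stationary for $F$.*

*Proof.* Let $F^k$ be the value of $F$ at the $k$-th iterate, $k\ge1$. Let $X_{is}^k$ be the $s$-th Fourier slice of $\mathcal L_i^k$. Let $G_{is}^k$ be its scaled residual, with parameter $\eta_i$ and with the $s$-th Fourier slice of $\mathcal R_ix^k$ as data. Apply (5) to every inner step, keeping the residual term only for the first. Adding the decreases from the other two updates gives

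$$\begin{aligned}F^k-F^{k+1}\ge{}&\frac{\mu-1}2\sum_{i}\sum_{t=1}^q\|\mathcal L_i^{k,t}-\mathcal L_i^{k,t-1}\|_F^2+\frac\beta2\|x^{k+1}-x^k\|_W^2\\&+\frac1{2n_3}\sum_{i,s}\frac{\|G_{is}^k\|_F^2}{\mu\|X_{is}^k\|_2^2+\eta_ip}.\end{aligned}\tag{11}$$

Every term of $F$ is bounded below, so every term stays bounded along the sequence. The first term bounds $h^k$, and $\mathcal M(\mathcal L_i^k)$ bounds $\mathcal L_i^k$. The coupling terms then bound $\|x^k\|_W^2=\sum_i\|\mathcal R_ix^k\|_F^2$.

Summing (11) shows that $\mathcal L_i^{k+1}-\mathcal L_i^k$, $x^{k+1}-x^k$ and $G_{is}^k$ tend to zero. Since $P$ is uniformly continuous on bounded sets, $h^{k+1}-h^k\to0$ as well.

Along a convergent subsequence, pass to the limit in $h^{k+1}=P(Hx^k)$ and in (10). This gives the two equations of Definition 4.1. The remaining condition follows from $G_{is}^k\to0$ and Lemma 3.3. □

## 5 Conclusion

Comparing the next IRSpM iterate with $(I+E)X$ adds a continuous stationarity residual to the usual descent inequality. Under the assumptions of [1, Theorem 3.11], boundedness, vanishing steps and stationarity of accumulation points then follow from one summation, together with a rate for the best residual. As in [1], the conclusions concern accumulation points, and convergence of the whole sequence is not asserted.

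## References

[1] J. Lu, L. Huang, X. Liu, N. Xie, Q. Jiang, and Y. Zou. 3D Poissonian image deblurring via patch-based tensor logarithmic Schatten-$p$ minimization. *Inverse Problems*, 40:065010, 2024.

[2] C. Lu, J. Tang, S. Yan, and Z. Lin. Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm. *IEEE Transactions on Image Processing*, 25(2):829–839, 2016.

[3] Y. Xie, S. Gu, Y. Liu, W. Zuo, W. Zhang, and L. Zhang. Weighted Schatten $p$-norm minimization for image denoising and background subtraction. *IEEE Transactions on Image Processing*, 25(10):4842–4857, 2016.

[4] W. Zuo, D. Meng, L. Zhang, X. Feng, and D. Zhang. A generalized iterated shrinkage algorithm for non-convex sparse coding. In *IEEE International Conference on Computer Vision*, pages 217–224, 2013.

[5] Z. Lu, Y. Zhang, and J. Lu. $\ell_p$ regularized low-rank approximation via iterative reweighted singular value minimization. *Computational Optimization and Applications*, 68(3):619–642, 2017. See also arXiv:1401.0869.

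[6] H. Wang, Y. Wang, and X. Yang. Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713, 2024.

[7] X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32(5):2832–2852, 2010.

[8] W. Bian, X. Chen, and Y. Ye. Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization. *Mathematical Programming*, 149:301–327, 2015.

[9] J.-F. Cardoso and B. H. Laheld. Equivariant adaptive source separation. *IEEE Transactions on Signal Processing*, 44(12):3017–3030, 1996.

[10] M. Fornasier, H. Rauhut, and R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. *SIAM Journal on Optimization*, 21(4):1614–1640, 2011.

[11] K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *Journal of Machine Learning Research*, 13:3441–3473, 2012.

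[12] C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

[13] S. Lefkimmiatis and I. Koshelev. Learning sparse and low-rank priors for image recovery via iterative reweighted least squares minimization. In *International Conference on Learning Representations*, 2023.

[14] L. Mirsky. A trace inequality of John von Neumann. *Monatshefte für Mathematik*, 79:303–306, 1975.

[15] C. Lu, C. Zhu, C. Xu, S. Yan, and Z. Lin. Generalized singular value thresholding. In *AAAI Conference on Artificial Intelligence*, 2015.
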